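# Learning Large-Margin Attributes from Single Positive Labels Chosen by an Unknown Regular Annotator

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single positive setting, an example has several attributes but is annotated with only one, and the annotator's choice may be biased in an unknown way. We study the computational cost of recovering the missing labels. We assume that the $n$ attributes are halfspaces in $\mathbb R^d$ with margin $\gamma$ under an arbitrary distribution, that the annotator's choice depends only on the true label set, and that each true label is reported with probability at least $\rho$.

We show that it suffices for the annotator to be *regular*: adding an attribute never makes another one more likely to be reported. Every random-utility annotator is regular. Without knowing the annotator, our algorithm recovers the whole label set with error $\varepsilon$ in time $\min\{2^n,n^{O(1/\rho)}\}\cdot\mathrm{poly}(n,d,1/\gamma,1/\rho,1/\varepsilon)$. The first factor disappears if the annotator is known.

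For statistical query algorithms we prove two complementary lower bounds. Violating regularity by any constant factor can force superpolynomial complexity, even with six labels and a known annotator. For unknown regular annotators, the first factor is necessary up to the constant in its exponent. Finally, in the class-conditional model of Cho et al., polynomial time and $\tilde O(n/(\gamma\rho\varepsilon)^2)$ examples suffice without class priors.

## 1 Introduction

Controlling several attributes of a generated image normally requires training data in which every attribute is marked as present or absent. Such data are expensive. The *single positive setting* [2] is much cheaper, because an annotator names one attribute of each image and says nothing about the others.

Cho et al. [1] showed that this supervision can determine every *joint class*, such as black-haired men who are not smiling. Their single-to-multi-label (S2M) sampler filters the output of a generator by a min–max formula. Its correctness rests on three premises: the class priors are known, the classifiers in the formula are optimal, and the images labelled $c$ are a fair sample of all images with attribute $c$.

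The last premise is a strong hypothesis about annotators. Consider one who tosses a coin to decide between describing the hair and describing the expression. A smiling black-haired face is labelled *Black-hair* half of the time. If the face also has bangs, this may drop to a quarter. Faces with bangs are then under-represented among images labelled *Black-hair*, relative to images labelled *Smiling*, and no choice of priors repairs this.

With unlimited computation such bias is harmless (Section 3.1). The question is which biases an *efficient* learner can undo. We give an answer in terms of regularity, a classical axiom of rational choice. For attributes that are halfspaces with a margin, our contributions are the following.

- We learn complete label sets from any unknown regular annotator, under any data distribution (Theorem 1). The time is polynomial if the number of labels is fixed, if the reporting probabilities are bounded below by a constant, or if the annotator is known.
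- In the model of [1], we learn the optimal label classifier in polynomial time without priors. For constant error and reporting probability, the sample size matches, up to logarithms, what *fully annotated* data require in the worst case (Theorem 2).
- For statistical query algorithms, regularity cannot be relaxed by any constant factor (Theorem 3), and the price of not knowing the annotator cannot be avoided (Theorem 4).

## 2 Related Work

**Single positive labels.** Cole et al. [2] introduced the setting. Arroyo et al. [3] measured the effect of annotator bias. Their semantic bias is regular, while their size and location biases depend on the image and lie outside our model. The guarantees in [4, 5] concern risk minimizers, and those of Cohen et al. [6] concern sample complexity for finite classes with a uniformly chosen label. We know of no earlier efficient, distribution-free guarantee for unknown regular annotators.

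**Noisy halfspaces.** Classical positive-unlabeled learning [7] needs a fair sample of positives. Efficient algorithms for Massart noise [8, 9] tolerate varying noise rates, but they only reach the error of the largest rate and need not recover the true labels.

**Choice theory.** The sampling model of [1] amounts to Luce's choice rule [10], as explained below. Regularity is due to Block and Marschak [11]. The decoy effect [12] is its best-known violation.

**Forecasting.** Our algorithms use defensive forecasting [13] and multicalibration [14]. The outer loop and Lemma 1 are taken from Farina and Perdomo [15, 16]. Testing residuals against the true linear score goes back at least to the Isotron [17], and the matrix potential of Appendix B follows [18, 19]. The new ingredients are Lemmas 2 and 3, which construct tests that expose *every* inaccurate forecast.

**Statistical query lower bounds.** We use the model of Kearns [20] and Gaussian moment matching [21]. Hiding a signal inside a region of uninformative labels appears in [22, 23]. Geometric grids are familiar from rational approximation and threshold degree [24]. Our contribution is the nearly regular annotator, its vector-valued moment matching, and the reduction to unknown regular annotators.

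## 3 Methods

### 3.1 Problem Setting

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $\Delta$ be the set of probability vectors on $N$. Feature vectors $x$ follow an unknown distribution $P$ on the unit ball of $\mathbb R^d$.

**Assumption 1 (margin).** There are unit vectors $w_1,\dots,w_n$ whose scores $s_i(x)=\langle w_i,x\rangle$ satisfy $|s_i(x)|\ge\gamma$ almost surely. The true label set $Y(x)=\{i:s_i(x)>0\}$ is almost surely nonempty.

An *annotator* $a$ assigns to each nonempty $S\subseteq N$ a vector $a(S)\in\Delta$ supported in $S$. The learner sees independent pairs $(x,c)$ with
$$x\sim P,\qquad c\sim q(x):=a(Y(x)).$$

**Assumption 2 (visibility).** Almost surely, $q_i(x)\ge\rho$ for every $i\in Y(x)$.

The goal is a classifier $\hat Y$ with small $\mathrm{err}(\hat Y)=P(\hat Y(x)\ne Y(x))$. Running times count real arithmetic operations. Elementary functions have unit cost, and a matrix exponential has polynomial cost.

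**Definition.** For $\kappa\ge1$, an annotator is *$\kappa$-regular* if
$$a_i(S')\le\kappa\,a_i(S)\qquad\text{whenever } i\in S\subseteq S'.$$
It is *regular* if it is $1$-regular. It is a *Luce annotator* if $a_i(S)=\theta_i/\sum_{j\in S}\theta_j$ for $i\in S$, for some positive weights $\theta$.

A random-utility annotator draws a ranking of $N$ from an arbitrary fixed distribution and reports the first true label. It is regular, since a label of $S$ that comes first in $S'$ also comes first in $S$. Luce annotators are regular, and so is any mixture of regular annotators.

In the *class-conditional model* of [1], the label $c$ is drawn with probability $p_{\rm data}(c)$. Then $x$ is drawn from a population conditioned on attribute $c$, whose prior is $\pi_c$. By Bayes' rule, this is a Luce annotator with $\theta_c=p_{\rm data}(c)/\pi_c$, and $q$ is the optimal classifier $D_r^*$ of [1].

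**The difficulty is computational.** For each $i$, choose a halfspace that contains every example labelled $i$ and as few other examples as possible. Under uniform convergence with accuracy $\eta$, its false negatives have mass at most $\eta/\rho$ and its false positives at most $2\eta+\eta/\rho$. Thus $\mathrm{poly}(n,d,1/\rho,1/\varepsilon)$ examples suffice for every annotator, if this optimization can be solved.

### 3.2 Mining Labels from a Regular Annotator

Let $M$ be the number of subsets of $N$ of size at most $2/\rho$. Then $M\le\min\{2^n,(n+1)^{2/\rho}\}$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that the annotator is regular. Given $\gamma$, $\rho$ and $\varepsilon\in(0,1)$, and no other information about $a$ or $P$, Algorithm 1 returns $\hat Y$ with $\mathbb E\,\mathrm{err}(\hat Y)\le\varepsilon$ from*
$$O\big(Mn^2\gamma^{-9}\rho^{-6}\varepsilon^{-3}\big)$$
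*examples. Training, and each evaluation of $\hat Y$, take time $M\cdot\mathrm{poly}(n,d,1/\gamma,1/\rho,1/\varepsilon)$.*

*If the values $a_i(S)$ can be queried, then $O(n\gamma^{-6}\rho^{-4}\varepsilon^{-2})$ examples suffice and the factor $M$ drops from the time.*

*Proof.* See Appendix A. ∎

**Why regularity helps.** Suppose we forecast the reported label by a vector $p\in\Delta$ whose support $S$ contains $Y(x)$. Both $p$ and $a(S)$ sum to one, so some $i\in S$ has $p_i\le a_i(S)$. If $i\in Y(x)$, regularity gives $q_i(x)\ge p_i$. Otherwise $q_i(x)=0<p_i$. In both cases the residual $q_i(x)-p_i$ agrees in sign with $\langle w_i,x\rangle$, so a linear discriminator detects it.

Which label has this property depends on the unknown annotator. We therefore train a table of linear discriminators indexed by the forecast. Lemma 2 shows that one fixed table detects the errors in all coordinates, including when $S$ omits true labels.

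**Forecasting against a discriminator.** For a map $T:\Delta\to[-1,1]^n$ and $\eta\in(0,1]$, let $\mathrm{Forecast}(T,\eta)$ be the list $p^1,\dots,p^L$ given by
$$L=\lceil4\eta^{-2}\ln n\rceil,\qquad p^1_i=1/n,\qquad p^{\ell+1}_i\propto p^\ell_i\exp\big(\eta T_i(p^\ell)/2\big).$$
We write $\mathrm{avg}$ for the average over such a list, and $e_c$ for a standard basis vector.

**The table of discriminators.** Put $\eta=\gamma^3\rho^2\varepsilon/768$ and $R=\lceil n/\eta\rceil$. Define
$$S(p)=\{i:p_i>\rho/2\},\qquad \mathrm{key}_i(p)=\big(i,\ S(p),\ \lfloor Rp_i\rfloor\big).$$
All keys lie in an explicit set $\mathcal K$ of size $nM(R+1)$. A *table* $\Theta$ assigns a vector of the unit ball to each key. It defines the discriminator
$$T_\Theta(x,p)_i=\langle\Theta[\mathrm{key}_i(p)],x\rangle.$$

> **Algorithm 1.** Set $\Theta_1=0$ and $m=\lceil4|\mathcal K|/\eta^2\rceil$. For $t=1,\dots,m$:
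>
> 1. Let $\mathcal L_t(x)=\mathrm{Forecast}(T_{\Theta_t}(x,\cdot),\eta)$.
> 2. Read $(x_t,c_t)$ and form the linear function $g_t(\Theta)=\mathrm{avg}_{p\in\mathcal L_t(x_t)}\langle T_\Theta(x_t,p),e_{c_t}-p\rangle$.
> 3. Add $\sqrt{|\mathcal K|/m}\,\nabla g_t$ to $\Theta_t$, and project each entry onto the unit ball to get $\Theta_{t+1}$.
>
> Return $\hat q(x)=\frac1m\sum_t\mathrm{avg}_{p\in\mathcal L_t(x)}\,p$ and $\hat Y(x)=S(\hat q(x))$.

### 3.3 S2M Sampling without Class Priors

For Luce annotators, a different discriminator removes the factor $M$ and gives a nearly optimal dependence on $n$ and $\gamma$.

**Theorem 2.** *Suppose that Assumption 1 holds and that the annotator is Luce, with arbitrary unknown weights. From $m\ge2$ examples and in time $\mathrm{poly}(n,d,m)$, one can construct a polynomial-time predictor $\hat q$ with*
$$\mathbb E\|\hat q(x)-q(x)\|_1=O\Big(\frac{\ln m}{\gamma}\sqrt{\frac{n\ln(nd)}m}\Big).$$
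*If Assumption 2 also holds, $\tilde O(n/(\gamma\rho\varepsilon)^2)$ examples give $\mathbb E\,\mathrm{err}(\hat Y)\le\varepsilon$.*

*Conversely, for $\gamma\le1/6$ and some $d=O(n+\gamma^{-2})$, expected error below $1/4$ requires $\Omega(n/\gamma^2)$ examples, even with full annotation and $\rho=1$.*

*Proof.* See Appendix B. ∎

**From labels to samples.** For disjoint $I,J\subseteq N$, let $C=\{x:I\subseteq Y(x),\ J\cap Y(x)=\emptyset\}$, and define $\hat C$ likewise from $\hat Y$. Draw proposals from a distribution $Q$ and keep those in $\hat C$. Then
$$\mathrm{TV}\big(Q(\cdot\mid C),Q(\cdot\mid\hat C)\big)=1-\frac{Q(C\cap\hat C)}{\max\{Q(C),Q(\hat C)\}}\le\frac{Q(C\triangle\hat C)}{Q(C)},$$
where the distance is taken to be $1$ if $Q(\hat C)=0$. With $Q=P$ this gives
$$\sum_SP(Y=S)\,\mathrm{TV}\big(P(\cdot\mid Y=S),P(\cdot\mid\hat Y=S)\big)\le2\,\mathrm{err}(\hat Y).$$
So one classifier serves all joint classes on average, however many there are.

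In the class-conditional model, the target distribution $p_{(I,J)}$ of [1] equals $Q(\cdot\mid C)$ for $Q=p_{\rm data}(\cdot\mid c=i)$ and any $i\in I$. Filtering this $Q$ has total variation error at most $\mathrm{err}(\hat Y)/\Pr(c=i,\ x\in C)$, and it uses no priors.

## 4 Lower Bounds

A statistical query (SQ) algorithm sees no examples. It submits functions $\phi(x,c)\in[-1,1]$ and receives their expectations up to an adversarial error. It has *complexity at most $q^\star$* if it makes at most $q^\star$ queries and tolerates errors of size $1/q^\star$.

Algorithm 1 has an SQ version of complexity $\mathrm{poly}(M,n,d,1/\gamma,1/\rho,1/\varepsilon)$ (Appendix A). Below, $c_1$ and $C_1$ are positive absolute constants.

### 4.1 Nearly Regular Annotators

Let $N_0=\{1^+,1^-,2^+,2^-,3^+,3^-\}$ consist of three pairs of labels, and fix $\delta\in(0,1/8]$. For $\xi\in\{-1,0,1\}^3$, define an annotator $b^\xi$ as follows. It picks uniformly one of the pairs that meet $Y$. If only one member of that pair is in $Y$, it reports that member. Otherwise it reports $j^\pm$ with probability $(1\pm\delta\xi_j)/2$. Each $b^\xi$ is regular.

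We now let the preference within a pair depend slightly on the other pairs. With indices modulo 3, put
$$z_j(Y)=\mathbf 1[j^+\in Y]-\mathbf 1[j^-\in Y],\qquad \xi_j(Y)=z_{j+1}^2-z_{j-1}^2,\qquad a^\delta(Y)=b^{\xi(Y)}(Y).$$
The probabilities of $a^\delta$ are within a factor $1\pm\delta$ of those of $b^0$. Hence $a^\delta$ is $(1+3\delta)$-regular and satisfies Assumption 2 with $\rho=1/8$.

**Theorem 3.** *Let $\gamma\le\delta^{C_1}$. Suppose an SQ algorithm has expected error at most $c_1\ln^{-12}(1/\gamma)$ on every instance with the known annotator $a^\delta$, margin $\gamma$ and dimension at most $1/\gamma$. Then its complexity is at least*
$$(1/\gamma)^{\,c_1\ln(1/\gamma)/\ln(1/\delta)}.$$

*Proof.* See Appendix C. ∎

Together with Theorem 1, this gives a threshold. For six labels, $\rho=1/8$ and a constant $\kappa\ge1$, learning from all $\kappa$-regular annotators has SQ complexity $\mathrm{poly}(d,1/\gamma,1/\varepsilon)$ **if and only if $\kappa=1$**.

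### 4.2 Unknown Annotators with Many Labels

**Theorem 4.** *Let $n$ be sufficiently large, $1\le h\le(n-6)/2$ an integer, $\rho=1/(14h)$ and $K=\binom{n-6}h$. Then $K\ge M^{1/28}$. Put*
$$\gamma=\exp\big(-C_1\sqrt{\ln K\,\ln\ln K}\big)=K^{-o(1)},\qquad\varepsilon=c_1(\ln K)^{-6}.$$
*Suppose an SQ algorithm has expected error at most $\varepsilon$ on every instance of dimension at most $n+1/\gamma$ that satisfies Assumptions 1 and 2 with an unknown regular annotator. Then its complexity is at least $K^{1/8}/2$.*

*Proof.* See Appendix C. ∎

Taking $h=\lfloor(n-6)/2\rfloor$ excludes SQ complexity $2^{o(n)}\mathrm{poly}(d,1/\gamma,1/\rho,1/\varepsilon)$. The same instances have polynomial complexity once the annotator is revealed.

## 5 Limitations

Our labels are deterministic and linear in a given feature space, whereas the identity of [1] also allows certain random labels. Bias that depends on $x$ beyond $Y(x)$ is covered only as a small perturbation (Appendix A). The exponents in Theorem 1 are not optimized, and we report no experiments.

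The sampling guarantees assume exact proposals, and they do not shorten the wait for a rare joint class. Theorems 3 and 4 concern SQ algorithms only. Theorem 3 does not say that every irregular annotator is hard, and the annotators of Theorem 4 are not claimed to have random utilities.

## 6 Conclusion

For large-margin attributes, a learner needs no parametric model of how the single positive label was chosen. Regularity alone makes every wrong forecast visible to linear discriminators. In the SQ model, this condition tolerates no constant-factor relaxation, and an unknown regular annotator can cost exponentially much in the number of labels. In the class-conditional model behind S2M sampling, that cost vanishes and class priors are unnecessary.

## Appendix A. Proof of the Main Theorem

The first lemma says that the forecasts fool the current discriminator, whichever label is reported.

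**Lemma 1.** *For every $c\in N$, the list $\mathrm{Forecast}(T,\eta)$ satisfies $\mathrm{avg}_p\langle T(p),e_c-p\rangle\le\eta$. Its entries satisfy $\ln p_i\ge-\ln n-\eta L$.*

*Proof.* Put $\beta=\eta/2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the normalizer at step $\ell$ is at most $\exp(\beta\langle T(p^\ell),p^\ell\rangle+\beta^2)$. Hence
$$0\ge\ln p_c^{L+1}\ge-\ln n+\beta\sum_\ell\langle T(p^\ell),e_c-p^\ell\rangle-L\beta^2.$$
The average is therefore at most $\ln n/(\beta L)+\beta\le\eta$. Each step changes $\ln p_i$ by at most $\eta$, which gives the second claim. ∎

The second lemma exhibits a discriminator that only accurate forecasts can fool. For $p\in\Delta$ and $S=S(p)$, divide the labels into three *tiers*:
$$U_1=N\setminus S,\qquad U_2=\{i\in S:\lfloor Rp_i\rfloor/R\le a_i(S)\},\qquad U_3=S\setminus U_2.$$
Put $\lambda_1=1$, $\lambda_2=\gamma/16$, $\lambda_3=\gamma^2\rho/128$ and $\Gamma=\gamma\lambda_3$.

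**Lemma 2.** *Let $a$ be regular, and let $q=a(Y)$ satisfy $q_i\ge\rho$ on $Y$. Let $s\in[-1,1]^n$ satisfy $s_i\ge\gamma$ on $Y$ and $s_i\le-\gamma$ off $Y$. Then for every $p\in\Delta$,*
$$\sum_{k=1}^3\lambda_k\sum_{i\in U_k}s_i(q_i-p_i)\ \ge\ \Gamma\|q-p\|_1-\frac nR.$$

*Proof.* Let $b_i=\mathbf 1[i\in Y](p_i-q_i)^+$. If $b_i=0$, then $s_i(q_i-p_i)\ge0$. Otherwise $s_i(q_i-p_i)\ge-b_i$. In both cases
$$s_i(q_i-p_i)\ge\gamma|q_i-p_i|-2b_i.\tag{1}$$
Write $E_k=\sum_{U_k}|q_i-p_i|$ and $B_k=\sum_{U_k}b_i$. We bound each $B_k$ by the errors of the earlier tiers.

*First tier.* For $i\in U_1\cap Y$ we have $p_i\le\rho/2\le q_i/2$. So $B_1=0$ and $\sum_{U_1}q_i\le2E_1$.

For $i\in S\cap Y$ put $\mu_i=a_i(S\cap Y)-q_i$, and put $\mu_i=0$ elsewhere. Apply regularity to $S\cap Y\subseteq Y$ and to $S\cap Y\subseteq S$. This gives
$$\mu_i\ge0\quad\text{and}\quad a_i(S)\le q_i+\mu_i\qquad(i\in S\cap Y).\tag{2}$$
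If $S\cap Y\ne\emptyset$, then $\sum_i\mu_i=1-\sum_Sq_i=\sum_{U_1}q_i$. In every case, therefore, $\sum_i\mu_i\le2E_1$.

*Second tier.* For $i\in U_2\cap Y$, (2) gives $p_i\le a_i(S)+1/R\le q_i+\mu_i+1/R$. So $B_2\le2E_1+n/R$.

*Third tier.* We may assume $S\neq\emptyset$. For $i\in U_3$ we have $p_i>a_i(S)$, and (2) gives $b_i\le p_i-a_i(S)+\mu_i$. Since $\sum_Sp_i\le1=\sum_Sa_i(S)$,
$$\sum_{U_3}\big(p_i-a_i(S)\big)\le\sum_{U_2}\big(a_i(S)-p_i\big).$$
A term on the right with $i\in Y$ is at most $|q_i-p_i|+\mu_i$, by (2). A term with $i\notin Y$ is at most $1\le(2/\rho)p_i=(2/\rho)|q_i-p_i|$. So $B_3\le2E_1+2E_2/\rho$.

By (1), the left side of the lemma is at least
$$\gamma E_1+\lambda_2\Big(\gamma E_2-4E_1-\frac{2n}R\Big)+\lambda_3\Big(\gamma E_3-4E_1-\frac{4E_2}\rho\Big).$$
The coefficients of $E_1$, $E_2$ and $E_3$ are at least $\gamma/2$, $\gamma^2/32$ and $\Gamma$. Each is at least $\Gamma$, and $2\lambda_2\le1$. ∎

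**Proof of Theorem 1.** For the fixed annotator $a$, the tier of $i$ is a function of $\mathrm{key}_i(p)$. So there is a table $\Theta^*$ with $\Theta^*[\mathrm{key}_i(p)]=\lambda_kw_i$ whenever $i\in U_k$.

We have $\|\Theta^*\|^2\le|\mathcal K|$. Distinct labels have distinct keys, so $\|\nabla g_t\|^2\le\max_p\|e_{c_t}-p\|^2\le2$. Projected gradient ascent from $0$ with step $\beta$ has regret at most $\|\Theta^*\|^2/(2\beta)+\frac\beta2\sum_t\|\nabla g_t\|^2$ against $\Theta^*$ [25]. Here this is at most $2\sqrt{|\mathcal K|m}\le\eta m$. Lemma 1 gives $g_t(\Theta_t)\le\eta$, and therefore
$$\frac1m\sum_tg_t(\Theta^*)\le2\eta.$$

The map $\mathcal L_t$ depends only on earlier examples. Given these and $x_t$, the mean of $e_{c_t}$ is $q(x_t)$. Lemma 2 thus gives, for a fresh $x\sim P$,
$$\mathbb E\,g_t(\Theta^*)\ge\Gamma\,\mathbb E\,\mathrm{avg}_{p\in\mathcal L_t(x)}\|q(x)-p\|_1-\eta.$$
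By convexity, $\mathbb E\|\hat q(x)-q(x)\|_1\le3\eta/\Gamma=\rho\varepsilon/2$. If $\hat Y(x)\ne Y(x)$, then $\|\hat q(x)-q(x)\|_1\ge\rho/2$. Markov's inequality gives $\mathbb E\,\mathrm{err}(\hat Y)\le\varepsilon$.

The sample size is $m=O(Mn^2/\eta^3)$. Each round reads and changes at most $nL$ entries of the table, and $\hat q$ is evaluated by replaying the stored changes. This gives the time bound.

If $a$ can be queried, the tiers can be computed. We then take $\mathrm{key}_i(p)=(i,\text{tier of }i)$, and the same proof applies with $|\mathcal K|=3n$. ∎

**SQ version.** Replace $\nabla g_t$ by its expectation over a fresh example, querying each of its $|\mathcal K|d$ coordinates to accuracy $\eta/(|\mathcal K|\sqrt d)$. The error vector has norm at most $\eta/\sqrt{|\mathcal K|}$, and the set of tables has diameter $2\sqrt{|\mathcal K|}$. Each round therefore loses at most $2\eta$ more, and the final error is at most $5\varepsilon/3$.

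**Perturbations.** Suppose labels are drawn from $q'(x)$ instead, where $\mathbb E\|q'-q\|_1\le\zeta$. Then the lower bound on $\mathbb E\,g_t(\Theta^*)$ falls by at most $\zeta$, so the expected error is at most $\varepsilon+2\zeta/(\rho\Gamma)$.

## Appendix B. Proof for Luce Annotators

Put $\ell_0=1+\ln(n(d+1))$ and $\beta=\sqrt{n\ell_0/m}$. We may assume $\beta\le1/2$, since otherwise the bound of Theorem 2 is trivial. For $p\in\Delta$ with positive entries, define
$$k_i=\lfloor m\ln p_i\rfloor,\qquad h_i=\lfloor m\ln\theta_i\rfloor,\qquad \psi_{ij}=\mathbf 1[k_i-k_j\le h_i-h_j].$$

**Lemma 3.** *Let $q=a(Y)$ for the Luce annotator with weights $\theta$, and let $s$ be as in Lemma 2. Then $A_{ij}=q_ip_j-q_jp_i$ satisfies*
$$\sum_{i,j}\psi_{ij}s_iA_{ij}\ge\frac\gamma2\|q-p\|_1-\frac8m.$$

*Proof.* Suppose $\psi_{ij}=1$, so that $p_i\theta_j\le e^{2/m}p_j\theta_i$. If $i\notin Y$, then $A_{ij}\le0$. If $i\in Y$, then $q_jp_i\le q_i\theta_jp_i/\theta_i\le e^{2/m}q_ip_j$, so $A_{ij}\ge-4q_ip_j/m$. In both cases
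$$s_iA_{ij}\ge\gamma|A_{ij}|-8q_ip_j/m.$$
Now sum, using $\psi_{ij}+\psi_{ji}\ge1$, $|A_{ij}|=|A_{ji}|$ and $\sum_jA_{ij}=q_i-p_i$. ∎

One discriminator per pair would cost a factor $n^2$. We avoid this by writing the test as an average of rank-one matrices.

**Proof of Theorem 2.**

*Fourier expansion.* We run Forecast with $\eta=1/m$. By Lemma 1, $|k_i-k_j|\le W:=\lceil m\ln n\rceil+L$. Sort the $h_i$ and shrink every gap larger than $W+1$ to $W+1$. This changes no $\psi_{ij}$. From now on $h_i$ denotes the new value, so that
$$r_{ij}=k_i-h_i-k_j+h_j\quad\text{satisfies}\quad|r_{ij}|\le V:=(n+1)(W+1)=\mathrm{poly}(m).$$

Let $\zeta=e^{2\pi\mathrm i/(2V+1)}$. Regard $\mathbf 1[r\le0]$, for $|r|\le V$, as a function on $\mathbb Z_{2V+1}$. Summing a geometric series bounds its Fourier coefficient at $0<|\omega|\le V$ by $1/(2|\omega|)$. Hence
$$\mathbf 1[r\le0]=F\sum_{|\omega|\le V}\alpha_\omega\sigma_\omega\zeta^{\omega r},$$
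where $\alpha$ is a probability vector, $|\sigma_\omega|=1$ and $F\le2+\ln V$. None of these depends on $\theta$.

*Matrices.* Put $A^c_{ij}=\mathbf 1[c=i]p_j-\mathbf 1[c=j]p_i$. Then
$$\sum_{i,j}|A^c_{ij}|\le2,\qquad\sum_cp_cA^c_{ij}=0,\qquad\sum_cq_cA^c_{ij}=A_{ij}.$$
Let $B_\omega\in\mathbb C^{nd\times n}$ have the column vector $\sigma_\omega\zeta^{\omega(k_i-k_j)}A^c_{ij}\,x$ as its $(i,j)$ block. Define
$$Z_\omega(x,p,c)=\frac12\begin{pmatrix}0&B_\omega\\B_\omega^*&0\end{pmatrix},\qquad z_\omega=\big((\zeta^{\omega h_i}w_i)_i,\ (\zeta^{\omega h_j})_j\big).$$
The learner can compute $Z_\omega$, while $z_\omega$ is used only in the analysis. We have $\|z_\omega\|^2=2n$, and the triangle inequality gives $\|Z_\omega\|\le1$ and $\|Z_\omega z_\omega\|^2\le2$. The Fourier expansion gives
$$F\sum_\omega\alpha_\omega\,z_\omega^*Z_\omega z_\omega=\sum_{i,j}\psi_{ij}s_i(x)A^c_{ij}.\tag{3}$$

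*Algorithm.* Start from $H_{0,\omega}=0$. In round $t$, use the discriminator
$$T_t(x,p)_c=\sum_\omega\alpha_\omega\frac{\mathrm{tr}\big(e^{H_{t-1,\omega}}Z_\omega(x,p,c)\big)}{\mathrm{tr}\,e^{H_{t-1,\omega}}}\in[-1,1],$$
and let $\mathcal L_t(x)=\mathrm{Forecast}(T_t(x,\cdot),1/m)$. With $\bar Z_{t,\omega}=\mathrm{avg}_{p\in\mathcal L_t(x_t)}Z_\omega(x_t,p,c_t)$, update
$$H_{t,\omega}=H_{t-1,\omega}+\beta\bar Z_{t,\omega}-\beta^2\bar Z_{t,\omega}^2.$$
Return $\hat q$ as in Algorithm 1. The time is $\mathrm{poly}(n,d,m)$.

*Analysis.* We use the Golden–Thompson inequality $\mathrm{tr}\,e^{H+H'}\le\mathrm{tr}(e^He^{H'})$ for Hermitian matrices, and $e^{y-y^2}\le1+y$ for $|y|\le1/2$. They show that $\Phi_t=\sum_\omega\alpha_\omega\ln\mathrm{tr}\,e^{H_{t,\omega}}$ satisfies
$$\Phi_t-\Phi_{t-1}\le\beta\,\mathrm{avg}_pT_t(x_t,p)_{c_t}\le\beta/m.$$
The last step is Lemma 1, because $\langle T_t(x,p),p\rangle=0$. Thus $\Phi_m\le\ell_0$. The largest eigenvalue of $H$ is at most $\ln\mathrm{tr}\,e^H$, so
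$$\sum_\omega\alpha_\omega z_\omega^*H_{m,\omega}z_\omega\le2n\ell_0.$$
Since $\|\bar Z_{t,\omega}z_\omega\|^2\le2$, it follows that
$$\frac1m\sum_t\sum_\omega\alpha_\omega z_\omega^*\bar Z_{t,\omega}z_\omega\le\frac{2n\ell_0}{\beta m}+2\beta=4\beta.$$
Take expectations as in Theorem 1, and apply (3) and Lemma 3. This yields
$$\mathbb E\|\hat q(x)-q(x)\|_1\le\frac2\gamma\Big(4F\beta+\frac8m\Big).$$
As $F=O(\ln m)$, the first claim follows. Thresholding at $\rho/2$ gives the second.

*Sample lower bound.* Let $D=\lfloor1/(3\gamma^2)\rfloor-8$. Take orthonormal vectors $e_0$, $e_j$ for $1\le j\le\lfloor n/2\rfloor$, and $f_b$ for $1\le b\le D$. Let $P$ be uniform on the points $(e_0+e_j+f_b)/\sqrt3$. For independent uniform signs $\sigma_{jb}$, give the labels $j^\pm$ the directions
$$2e_j-2e_0\pm\sum_b\sigma_{jb}f_b.$$
A leftover label has direction $-e_0$. The margin is at least $(3(D+8))^{-1/2}\ge\gamma$. Each point has exactly one true label, determined by its own sign $\sigma_{jb}$. A learner that has seen at most half of the $\Omega(n/\gamma^2)$ points has expected error at least $1/4$. ∎

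## Appendix C. Proofs of the Lower Bounds

Throughout, $\delta\le1/8$, and implied constants are absolute. Call $Y\subseteq N_0$ *full* if it meets all three pairs. Full sets correspond bijectively to vectors $z\in\{-1,0,1\}^3$, with $z=0$ for $Y=N_0$. For a full set,
$$a^\delta_{j^\pm}(Y)=\frac{1\pm v_j(z)}6,\qquad v_j(z)=\begin{cases}z_j&\text{if }z_j\ne0,\\ \delta(z_{j+1}^2-z_{j-1}^2)&\text{if }z_j=0.\end{cases}$$
Note that $v(0)=0$.

Suppose $s\in\mathbb R^{N_0}$ is positive on a full set and negative elsewhere. Then the sign of any monomial in $s$ has the form
$$\chi(z)=\prod_j\chi_j(z_j),\qquad \chi_j(0)=1,\quad\chi_j(1),\chi_j(-1)\in\{-1,1\}.$$
We first show that no such sign pattern agrees with a component of $v$.

**Lemma 4.** *For every such $\chi$ and every $\lambda\in\mathbb R^3$ with $\|\lambda\|_\infty=1$, some $z\ne0$ has $\chi(z)\langle\lambda,v(z)\rangle\le-\delta/2$.*

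*Proof.* Suppose not, and let $\mathcal O=\{j:\chi_j(1)\ne\chi_j(-1)\}$. On the eight corners $z\in\{\pm1\}^3$ we have $v(z)=z$ and $\chi(z)=\pm\prod_{j\in\mathcal O}z_j$.

If $|\mathcal O|\ne1$, the eight values of $\chi(z)\langle\lambda,z\rangle$ sum to zero, and one has absolute value at least $1$. So one is at most $-1/7$, a contradiction.

By cyclic symmetry we may now assume $\mathcal O=\{1\}$. For $j=2,3$ write $\kappa_j=\chi_j(\pm1)$. The vectors $v(\pm e_2)=(\delta,\pm1,-\delta)$ and $v(\pm e_3)=(-\delta,\delta,\pm1)$ give
$$|\lambda_2|<\delta\big(\tfrac12+\kappa_2(\lambda_1-\lambda_3)\big),\qquad|\lambda_3|<\delta\big(\tfrac12+\kappa_3(\lambda_2-\lambda_1)\big).$$
Hence $|\lambda_2|,|\lambda_3|<5/16$ and $|\lambda_1|=1$. Both right sides must be positive, which forces $\kappa_2=\lambda_1$ and $\kappa_3=-\lambda_1$.

Choose $j\in\{2,3\}$ with $\kappa_j=-1$. Then $\chi$ has opposite signs at $e_1$ and $e_1+e_j$. At both points $\langle\lambda,v\rangle$ is within $5/8$ of $\lambda_1$. One of the two products is therefore at most $-3/8$, a contradiction. ∎

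Next we pass from monomials to polynomials, by finding a scale at which one monomial dominates.

**Lemma 5.** *Let $k\ge1$ and $B=\delta^{-157k}$. There is a probability density $\mu\le1$ on $\mathbb R^6$ with the following properties. On its support, $1/2\le|s_i|\le B$, and $\{i:s_i>0\}$ is a full set with code $z(s)\ne0$. For every polynomial $f$ of degree at most $k$,*
$$\int v(z(s))f(s)\mu(s)\,ds=0.$$

*Proof.* Put $b=\delta^{-12}$. Consider the grid of points with $|s_i|=b^{u_i}$ for $u\in\{0,\dots,12k+1\}^6$, and with the signs of any code $z\ne0$. We claim that some probability measure on this grid satisfies the moment equations.

If not, the origin can be strictly separated from the convex hull of the finitely many vectors $v(z(s))\otimes(s^m)_{|m|\le k}$. So there is a polynomial $\Lambda(s)=\sum_{|m|\le k}\lambda_ms^m$, with $\lambda_m\in\mathbb R^3$, such that $\langle\Lambda(s),v(z(s))\rangle>0$ on the grid. For $\lambda_m\ne0$ define
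$$\ell_m(u)=\log_b\|\lambda_m\|_\infty+\langle m,u\rangle,\qquad\varphi(u)=\max_m\ell_m(u).$$

Along each axis, $\varphi$ is convex with increments in $[0,k]$. Its second differences along a line are thus nonnegative and sum to at most $k$. Averaging over $\{1,\dots,12k\}^6$ gives a point $u$ at which the six second differences sum to at most $1/2$.

Let $m^*$ attain $\varphi(u)$. Since $\varphi(u\mp e_i)\ge\varphi(u)\mp m_i^*$, every $m$ satisfies
$$\ell_m(u)\pm m_i\le\varphi(u\pm e_i)\le\varphi(u)\pm m_i^*+\tfrac12.$$
If $\|m-m^*\|_\infty=r\ge1$, it follows that $\ell_m(u)\le\varphi(u)-r/2$. At most $3^{6r}$ exponents are at distance $r$.

Apply Lemma 4 to the sign of $s^{m^*}$ and to $\lambda_{m^*}/\|\lambda_{m^*}\|_\infty$. At the grid point with magnitudes $b^{u_i}$ and the resulting code $z$,
$$b^{-\varphi(u)}\langle\Lambda(s),v(z)\rangle\le-\frac\delta2+3\sum_{r\ge1}(729\,\delta^6)^r\le-\frac\delta2+4374\,\delta^6<0.$$
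This contradiction proves the claim.

Finally, add an independent uniform vector from $[-1/2,1/2]^6$. This preserves the signs and gives a density at most $1$. It also preserves the moment equations, because translation preserves degree. ∎

We now hide this signal in a distribution whose low moments are Gaussian. Let $g$ be the standard Gaussian density on $\mathbb R^6$, and put
$$\Omega=[-1,1]^6,\qquad c_0=\tfrac14\min_\Omega g,\qquad\alpha=c_0(k+1)^{-12}.$$
Define $Q_i(t)=\alpha t_i+\|t\|^2$ and $Y(t)=\{i:Q_i(t)>0\}$.

**Lemma 6.** *There is a probability density $\nu$ on $\mathbb R^6$ such that:*

*(i) $\nu$-almost surely, $Y(t)$ is full and $\min_i|Q_i(t)|\ge\delta^{O(k)}$. Moreover $\nu(Y\ne N_0)=\alpha$.*

*(ii) For each $c\in N_0$, the function $r_c=6\nu\,a_c^\delta(Y)/g-1$ satisfies $|r_c|\le\delta^{-O(k)}$. It is orthogonal in $L^2(g)$ to all polynomials of degree at most $k$.*

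*Proof.* Let $\mathcal B=\{t:\|t\|<2\alpha\}$, which has volume at most $\alpha$. Outside $\mathcal B$, every $Q_i$ is at least $2\alpha^2$.

Let $\mu_\tau$ be the density of $\tau s$, where $s\sim\mu$ and $\tau=\alpha/(24B^2)$. On its support, $\|t\|^2\le\alpha\tau/4$ and $|\alpha t_i|\ge\alpha\tau/2$. So this support lies in $\mathcal B$, and there $Q_i$ has the sign of $t_i$ and absolute value at least $\alpha\tau/4$.

Let $f$ have degree at most $k$, and write $\|f\|=\max_\Omega|f|$. The Legendre polynomial of degree $j$, normalized for the uniform distribution on $[-1,1]$, is bounded by $\sqrt{2j+1}$. Expanding $f$ in products of these and applying Cauchy–Schwarz gives $\|f\|^2\le(k+1)^{12}\int_\Omega f^2$. Hence $\|f\|\le(k+1)^{12}\int_\Omega|f|$. The ball $\mathcal B$ contributes at most $c_0\|f\|$ to the right side, so $\|f\|\le2(k+1)^{12}\int_{\Omega\setminus\mathcal B}|f|$.

The functional $\Psi(f)=\int_{\mathcal B}fg-\alpha\int f\mu_\tau$ therefore satisfies
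$$|\Psi(f)|\le2\alpha\|f\|\le4c_0\int_{\Omega\setminus\mathcal B}|f|.$$
By the Hahn–Banach theorem, $\Psi(f)=\int f\psi$ for a function $\psi$ supported on $\Omega\setminus\mathcal B$ with $|\psi|\le4c_0=\min_\Omega g$. Set
$$\nu=g\mathbf 1_{\mathcal B^c}+\psi+\alpha\mu_\tau.$$
Then $\nu\ge0$, and $\nu$ has the same moments as $g$ up to degree $k$. In particular it is a probability density, and (i) holds.

Since $v(0)=0$, we have $6\nu\,a^\delta_{j^\pm}(Y)=\nu\pm\alpha\mu_\tau v_j$. Orthogonality now follows from Lemma 5. The bound on $r_c$ holds because $r_c$ vanishes outside $\Omega$ and $\mu_\tau\le\tau^{-6}$. ∎

**Hard instances.** Let $D=\lceil\delta^{-k}\rceil$. Under the null distribution $P_0$, the matrix $G\in\mathbb R^{6\times D}$ is standard Gaussian and $c\in N_0$ is uniform and independent of $G$.

For $u\in\{\pm D^{-1/2}\}^D$, take the distribution with density $1+r_c(Gu)$ relative to $P_0$. Under it, $Gu\sim\nu$, and $c\sim a^\delta(Y(Gu))$ given $G$. Let $P_u$ be this distribution conditioned on $\|G\|_F^2\le12D$. The conditioning does not change the law of $c$ given $G$. We use the features
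$$x=(G,\ G\otimes G)/(13D),$$
which lie in the unit ball under $P_u$.

Each $Q_i(Gu)$ is linear in $(G,G\otimes G)$, with a coefficient vector of norm at most $3$. So for an absolute constant $C_2\ge1$, each $P_u$ is an instance with annotator $a^\delta$, margin at least $\delta^{C_2k}$ and dimension at most $\delta^{-C_2k}$. Queries and classifiers are extended outside the unit ball in any fixed way.

**Lemma 7.** *There is an absolute constant $k_0$ such that for $k\ge k_0$ we have $P_u(Y\ne N_0)\ge\alpha/2$. Moreover, for uniform $u$ and every $|\phi|\le1$,*
$$\mathbb E_u\big|\mathbb E_{P_u}\phi-\mathbb E_{P_0}\phi\big|\le\delta^{k^2/10}.$$

*Proof.* First ignore the conditioning. Write $r^u(G,c)=r_c(Gu)$, and take inner products in $L^2(P_0)$. The Hermite components of degree $j$ of $r_c(Gu)$ and $r_c(Gu')$ have correlation $\langle u,u'\rangle^j$. By Lemma 6, only degrees above $k$ occur, so
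$$|\langle r^u,r^{u'}\rangle|\le\delta^{-O(k)}|\langle u,u'\rangle|^k.$$
Khintchine's inequality gives $\mathbb E|\langle u,u'\rangle|^k\le(k/D)^{k/2}\le\delta^{k^2/4}$. With $\sigma_u$ the sign of $\langle\phi,r^u\rangle$,
$$\mathbb E_u|\langle\phi,r^u\rangle|=\langle\phi,\mathbb E_u\sigma_ur^u\rangle\le\big(\mathbb E_{u,u'}|\langle r^u,r^{u'}\rangle|\big)^{1/2}\le\delta^{k^2/8-O(k)}.$$
By the chi-squared tail bound, the conditioning removes mass at most $\delta^{-O(k)}e^{-D/2}$. Both claims follow for large $k$, uniformly in $\delta\le1/8$. ∎

The last lemma turns indistinguishability into a lower bound for learning.

**Lemma 8.** *Let $P_\omega$ be a random distribution of pairs $(x,c)$ with $c\in N_0$, and let $Y_\omega$ be its label function. Suppose that $c\in Y_\omega(x)$ almost surely and $P_\omega(N_0\not\subseteq Y_\omega)\ge\alpha/2$. Let $c$ be uniform and independent of $x$ under $P_0$, and suppose that*
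$$\mathbb E_\omega|\mathbb E_{P_\omega}\phi-\mathbb E_{P_0}\phi|\le\zeta\quad\text{for all }|\phi|\le1.$$
*Then every SQ algorithm of complexity at most $\zeta^{-1/4}$ has expected error at least $\alpha/14-2\sqrt\zeta$, for some $\omega$ and some valid oracle.*

*Proof.* Let the oracle answer $\mathbb E_{P_0}\phi$ whenever that answer is valid. Fix the algorithm's coins, and let $\hat Y_0$ be its output when all answers have this form. By Markov's inequality and a union bound, the actual run differs with probability at most $\zeta^{-1/4}\cdot\zeta^{3/4}=\sqrt\zeta$ over $\omega$.

Consider the events $A=\{N_0\not\subseteq\hat Y_0(x)\}$ and $A'=\{c\notin\hat Y_0(x)\}$. Then $P_0(A)\le6P_0(A')$. If $e$ is the error of $\hat Y_0$ averaged over $\omega$, then
$$\mathbb E_\omega P_\omega(A)\ge\alpha/2-e,\qquad\mathbb E_\omega P_\omega(A')\le e.$$
Hence $\alpha/2-e-\zeta\le6(e+\zeta)$, so $e\ge\alpha/14-\zeta$. Subtract $\sqrt\zeta$ and average over the coins. ∎

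**Proof of Theorem 3.** Take the largest $k$ with $\delta^{C_2k}\ge\gamma$. If $C_1$ is large, then $k\ge k_0$ and $k=\Theta(\ln(1/\gamma)/\ln(1/\delta))$. By Lemmas 7 and 8, complexity at most $\delta^{-k^2/40}$ leaves expected error at least
$$\alpha/14-2\delta^{k^2/20}\ge\alpha/20=\Omega\big(\ln^{-12}(1/\gamma)\big).$$
Choosing $c_1$ small completes the proof. ∎

**Proof of Theorem 4.** We use extra labels to disguise $a^\delta$ as a regular annotator. Write $N=N_0\cup N_1$ with $|N_1|=n-6$, and put
$$\delta=\frac1{8h},\qquad k=k_0+\Big\lceil\sqrt{5\ln K/\ln(8h)}\Big\rceil.$$
Then $\delta^{k^2/10}\le K^{-1/2}$. Since $K\ge2^h$, we also have $k\ln(1/\delta)=O(\sqrt{\ln K\ln\ln K})$ and $\alpha=\Omega((\ln K)^{-6})$.

*The annotator.* Partition the $K$ subsets of $N_1$ of size $h$ uniformly at random into parts $\mathcal Z_\xi$, for $\xi\in\{-1,0,1\}^3$. The parts have fixed sizes, each at least $\lfloor K/27\rfloor$. A set in $\mathcal Z_\xi$ has *type* $\xi$, and subsets of other sizes have type $0$.

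Consider a label set $Y\cup Z$ with $Y\subseteq N_0$ and $Z\subseteq N_1$. If $Y=\emptyset$, the annotator reports a uniform element of $Z$. Otherwise it reports each element of $Z$ with probability $1/(|Z|+1)$. With the remaining probability it draws from $b^{\mathrm{type}(Z)}(Y)$.

*Regularity.* It suffices to add one label at a time. The probability of an existing label of $Z$ never increases. Adding a label to $Y$ leaves the type unchanged, and each $b^\xi$ is regular.

Adding a label to $Z$ changes the type only if $|Z|\in\{h-1,h\}$, and then the old or the new type is $0$. In that case the probability of a label of $Y$ is multiplied by at most
$$\frac{h+1}{h+2}\cdot\frac1{1-\delta}\le1.$$
If the type is unchanged, that probability decreases. So the annotator is regular.

*The instance.* Draw $(G,c)\sim P_u$, and then draw $Z$ uniformly from $\mathcal Z_{\xi(Y(Gu))}$. The true label set is $Y(Gu)\cup Z$, and the features are
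$$x'=(x,\ \mathbf 1_Z/\sqrt h,\ 1)/\sqrt3.$$
A label $j\in N_1$ is a halfspace with direction $(0,e_j,-1/(2\sqrt h))$ and margin at least $1/(4\sqrt h)$. The margin and dimension are thus as stated, for large $C_1$.

Given $x'$, the label $c$ has law $b^{\mathrm{type}(Z)}(Y(Gu))$. So our annotator's report is obtained by keeping $c$ with probability $1/(h+1)$, and otherwise reporting a uniform element of $Z$. This is a fixed randomized function of $(x',c)$, so every query about the observed data is a query about $(x',c)$. Each true label is reported with probability at least $(1-\delta)/(6(h+1))\ge1/(14h)$.

*Indistinguishability.* Under the null distribution, let $(G,c)\sim P_0$ and let $Z$ be an independent uniform $h$-subset. For $|\phi|\le1$ and fixed $u$, put
$$f_\xi(Z)=\mathbb E_{P_u}\big[\phi(G,Z,c)\,\mathbf 1[\xi(Y(Gu))=\xi]\big].$$
The expectation of $\phi$ in our instance is $\sum_\xi\mathrm{avg}_{Z\in\mathcal Z_\xi}f_\xi(Z)$, and $\sum_\xi\max|f_\xi|\le1$.

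Each $\mathcal Z_\xi$ is a uniform sample without replacement, so its average has variance at most $\max f_\xi^2/|\mathcal Z_\xi|$. Replacing each average by the average over all $K$ subsets therefore changes the sum by at most $\lfloor K/27\rfloor^{-1/2}\le6K^{-1/2}$ in expectation. The result is the $P_u$-expectation of the fixed query $\mathrm{avg}_Z\phi$, to which Lemma 7 applies.

Lemma 8 now applies with $\zeta=7K^{-1/2}$, where $\omega$ consists of $u$ and the partition. Since $K\ge n-6$ is large, complexity at most $K^{1/8}/2$ leaves expected error at least $\alpha/20$. This exceeds $\varepsilon$ for small $c_1$.

*Comparison with $M$.* If $28h\le n$, then
$$M\le\Big(\frac{en}{28h}\Big)^{28h}\le\Big(\frac{n-6}h\Big)^{28h}\le K^{28}.$$
Otherwise $M=2^n\le2^{28h}\le K^{28}$. ∎
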